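# The Sharp Price of Learning the Source Weights in Weighted Joint Distribution Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the target error of MSDA-WJDOT, the multi-source domain adaptation method of Turrisi, Flamary, Rakotomamonjy and Pontil. The method learns a classifier and a mixture of $J$ sources by minimizing an empirical transport cost, but its generalization bound treats both as fixed. We prove a bound that holds for all weights and all Lipschitz classifiers at once, with no dependence on the dimension or on the size of the hypothesis class.

We also determine the worst-case remainder. It has three regimes, according to whether the normalized feature weight in the ground metric is below, equal to or above $3$. For sample size $N$, the respective orders are
$$1,\qquad \sqrt{J\log(eN/J)/N},\qquad \sqrt{J/N}.$$
All three are attained at exact minimizers of the objective. Finally, we obtain a fast rate $J/N$ and the optimal additive constant for the squared Euclidean cost.

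## 1 Introduction

In multi-source domain adaptation (MSDA), a learner receives labelled samples from several *source* domains and must predict on a *target* domain from which it has only unlabelled points. Some sources are more relevant than others, so the learner must also decide how to weight them.

Optimal Transport gives one way to decide. Courty et al. (2017) train a classifier by aligning a joint source distribution with the target sample labelled by that classifier. Turrisi et al. (2022) replace the source by a mixture, whose weights are learned together with the classifier. Their Theorem 1 bounds the target error by the resulting objective, a joint error term and a remainder.

The proof of that theorem applies to a classifier and weights chosen before seeing the data. Later analyses allow a learned classifier at the price of a mutual information or Kullback–Leibler term (Chen and Marchand, 2023; Naram et al., 2025). To our knowledge, none determines the remainder when the classifier and the mixture are both learned.

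**Contributions.** We determine this remainder.

- Theorem 1 is a dimension-free bound, uniform in the classifier and the weights, with coefficient one on the objective and on the joint error. It also has a fast-rate form.
- Theorem 2 treats the squared Euclidean cost with which the method is defined.
- Theorem 3 gives matching lower bounds for the metric cost. They locate a threshold on the feature weight, at which an extra logarithm is unavoidable.

For fixed weights, removing the capacity term is a short consequence of Jensen's inequality. Most of our work concerns weights learned inside the transport term.

**Notations.** The embedding is independent of the samples and takes values in a Polish space $(\mathcal G,d)$. The label space $\mathcal Y$ is a closed subset of a Euclidean space. The loss $L:\mathcal Y^2\to[0,B]$ is symmetric, is $k$-Lipschitz in each argument, and satisfies the triangle inequality. The class $\mathcal H$ is any nonempty set of $M$-Lipschitz maps $\mathcal G\to\mathcal Y$.

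The joint distributions $p_{S,1},\dots,p_{S,J},p_T$ have feature marginals $\mu_1,\dots,\mu_J,\mu_T$ and expected losses $\varepsilon_1,\dots,\varepsilon_J,\varepsilon_T$. We observe independent i.i.d. samples of sizes $N_j$ from $p_{S,j}$ and $N_T$ from $\mu_T$. Hats denote empirical versions.

For $\alpha$ in the simplex $\Delta^J$, set $p_S^\alpha=\sum_j\alpha_jp_{S,j}$, $\varepsilon_\alpha=\sum_j\alpha_j\varepsilon_j$, and
$$v(\alpha)=\frac1{N_T}+\sum_{j}\frac{\alpha_j^2}{N_j},\qquad w(\alpha)=\frac1{N_T}+\max_j\frac{\alpha_j}{N_j}.$$
We write $\mu g=\int g\,d\mu$, and $L(f,h)$ for the function $x\mapsto L(f(x),h(x))$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2 Optimal Transport and DA

This section recalls the objective and its existing guarantee.

**Optimal Transport.** For a cost $D$, let $W_D(p,p')$ be the minimum of $\int D\,d\pi$ over couplings $\pi$ of $p$ and $p'$. For a feature weight $\beta>0$ we use
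$$D_r(z,y;z',y')=\beta\, d(z,z')^r+L(y,y'),\qquad r\in\{1,2\}.$$
The analysis of Turrisi et al. uses the metric cost $D_1$. Their method is defined with $D_2$ on a Euclidean space.

**Weighted Joint Distribution Optimal Transport.** Let $\hat p_T^f$ be the image of $\hat\mu_T$ under $x\mapsto(x,f(x))$. MSDA-WJDOT minimizes
$$\hat W(\alpha,f)=W_D(\hat p_S^\alpha,\hat p_T^f)$$
over $\Delta^J\times\mathcal H$. Define the joint error $\Lambda(\alpha)=\inf_{h\in\mathcal H}\{\varepsilon_\alpha(h)+\varepsilon_T(h)\}$. Theorem 1 of Turrisi et al. asserts that, for $\beta=k\lambda$ and with probability at least $1-\eta$,
$$\varepsilon_T(f)\le \hat W(\alpha,f)+\Lambda(\alpha)+\sqrt{\frac2{c'}\log\frac2\eta}\Big(\frac1{N_T}+\sum_j\frac{\alpha_j}{N_j}\Big)+kM\phi(\lambda).\tag{1}$$
Here $c'$ comes from the concentration inequality of Bolley et al. (2007), which needs sample sizes exponential in the dimension. The function $\phi$ measures probabilistic transfer Lipschitzness. One may take $\phi(\lambda)=0$ when the minimizer in $\Lambda$ is $\lambda$-Lipschitz.

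The sample sizes in (1) should carry square roots, as they do in Courty et al. (2017). To see this, let $\mathcal G$ be a point, $J=1$, and $L$ the absolute loss on $[0,1]$. Take target label $0$, source labels uniform on $\{0,1\}$, and $f\equiv1$. Then $\varepsilon_T(f)=1$, $\Lambda=1/2$, and $\hat W$ is the fraction of zeros in the source sample. This fraction falls below $1/2$ by order $N_1^{-1/2}$ with constant probability.

For a *fixed* pair $(\alpha,f)$ and a bounded cost, the repair is standard. Convexity gives $W_D(p_S^\alpha,p_T^f)\le\mathbb E\hat W$, and bounded differences give a remainder $\|D\|_\infty\sqrt{v(\alpha)\log(1/\eta)/2}$. This does not cover the pair returned by the method, which is our subject.

## 3 Multi-source DA with Learned Weights

We state the upper bounds, then their sharpness, and then compare with earlier work. Proofs are in Section 4 and in the supplementary material.

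### 3.1 Generalization Bound

The objective controls the following empirical form of the discrepancy of Mansour et al. (2009).

**Definition 1** (Mixture discrepancy). Let
$$\widehat{\mathrm{disc}}(\alpha)=\sup_{f,h\in\mathcal H}\Big|\sum_j\alpha_j(\hat\mu_j-\hat\mu_T)L(f,h)\Big|.$$

**Lemma 1.** *If $D=D_1$, $c\ge0$ and $\beta\ge(1+2c)kM$, then $\hat\varepsilon_\alpha(f)+c\,\widehat{\mathrm{disc}}(\alpha)\le\hat W(\alpha,f)$ for all $\alpha$ and $f$.*

The statistical step does not use Lipschitzness.

**Proposition 1.** *Let $\mathcal H$ be any countable class of measurable maps. Fix $\gamma,t\in(0,1]$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $\alpha\in\Delta^J$ and $f\in\mathcal H$:*
$$\varepsilon_T(f)\le\hat\varepsilon_\alpha(f)+(1+\gamma)\widehat{\mathrm{disc}}(\alpha)+\Lambda(\alpha)+CB\sqrt{\Big(J\log\frac e\gamma+\log\frac1\eta\Big)v(\alpha)},\tag{2}$$
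$$\varepsilon_T(f)\le(1+t)\big(\hat\varepsilon_\alpha(f)+\widehat{\mathrm{disc}}(\alpha)+\Lambda(\alpha)\big)+\frac{CB}t\Big(J\log\frac et+\log\frac{\log(eN_Tw(\alpha))}\eta\Big)w(\alpha).\tag{3}$$

Combining the two gives our main bound.

**Theorem 1.** *Let $D=D_1$ and $\beta\ge3kM$, and set*
$$\gamma=\min\Big\{1,\ \max\Big\{\frac\beta{kM}-3,\ \sqrt{J/N_T}\Big\}\Big\}.$$
*Fix $t\in(0,1]$ and $\eta\in(0,1)$. Each of the following holds with probability at least $1-\eta$, simultaneously for all $\alpha\in\Delta^J$ and $f\in\mathcal H$:*
$$\varepsilon_T(f)\le\hat W(\alpha,f)+\Lambda(\alpha)+CB\sqrt{\Big(J\log\frac e\gamma+\log\frac1\eta\Big)v(\alpha)},\tag{4}$$
$$\varepsilon_T(f)\le(1+t)\big(\hat W(\alpha,f)+\Lambda(\alpha)\big)+\frac{CB}t\Big(J\log\frac et+\log\frac{\log(eN_Tw(\alpha))}\eta\Big)w(\alpha).\tag{5}$$

The theorem holds for all sample sizes and needs no moment, diameter or dimension assumption. The class $\mathcal H$ may contain every $M$-Lipschitz map.

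Since $w(\alpha)\le1/N_T+\sum_j\alpha_j/N_j$, inequality (5) recovers the rate displayed in (1) for fixed $J$, now for the learned pair. The price is the factor $1+t$ and an iterated logarithm. The latter is at most $1$ when all $N_j\ge N_T$.

Two extensions are immediate.

- *Small feature weights.* For $\beta<3kM$, raising the feature weight to $3kM$ multiplies the objective by at most $3kM/\beta$. Both bounds therefore hold with $(3kM/\beta)\hat W$ in place of $\hat W$. Section 4 shows that this coefficient is optimal.
- *Sparse weights.* Apply (4) to each set of $s$ sources with failure probability $\eta2^{-s}/\binom Js$. For fixed $\beta/(kM)>3$, the remainder at any $\alpha$ with $s$ nonzero entries becomes $O\big(B\sqrt{(s\log(eJ/s)+\log(1/\eta))v(\alpha)}\big)$. This covers the sparse solutions observed by Turrisi et al.

For the squared cost there is no condition on $\beta$, and an explicit constant replaces $kM\phi(\lambda)$.

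**Theorem 2.** *Let $\mathcal G$ be a closed subset of a separable Hilbert space, $D=D_2$ and $\beta>0$. Fix $t\in(0,1]$ and $\eta\in(0,1)$, and set*
$$\tau=\frac{(1+\sqrt2)^2k^2M^2}{4\beta},\qquad U=\hat W(\alpha,f)+\Lambda(\alpha)+\tau,\qquad u=J\log\Big(e+\frac{eN_T}J\Big)+\log\frac2\eta .$$
*Each of the bounds*
$$\varepsilon_T(f)\le U+CB\sqrt{u\,v(\alpha)},\qquad\qquad \varepsilon_T(f)\le(1+t)U+\frac{CB}{t}\,u\,w(\alpha)$$
*holds with probability at least $1-\eta$, simultaneously for all $\alpha\in\Delta^J$ and $f\in\mathcal H$.*

Section 4 shows that $(1+\sqrt2)^2/4$ cannot be replaced by a smaller constant.

### 3.2 Sharpness at Solutions of the MSDA-WJDOT Problem

A uniform bound could be loose at the pairs that the method selects. We therefore measure the remainder only at minimizers.

**Definition 2** (Worst-case remainder). A problem is *normalized* if $\mathcal G$ is finite, $\mathcal Y=[0,1]$, $L(y,y')=|y-y'|$, and $\mathcal H$ consists of all $1$-Lipschitz maps. Thus $k=M=B=1$. Put
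$$\mathrm{Gap}(\alpha,f)=\varepsilon_T(f)-\hat W(\alpha,f)-\Lambda(\alpha),\qquad \mathcal R_\beta(J,N)=\sup\ \mathbb E\max_{(\alpha,f)\in\arg\min\hat W}\mathrm{Gap}(\alpha,f)_+ .$$
The supremum is over normalized problems with cost $D_1$, $J$ sources, and sample sizes $N_T=N\le\min_jN_j$.

**Theorem 3.** *For $4\le J\le N$, with constants depending only on $\beta$,*
$$\mathcal R_\beta(J,N)\asymp\begin{cases}1,&0<\beta<3,\\[2pt] \sqrt{J\log(eN/J)/N},&\beta=3,\\[2pt] \sqrt{J/N},&\beta>3.\end{cases}$$

Discretizing the simplex would produce a logarithm for every $\beta\ge3$. Theorem 3 shows that it can be removed above the threshold and is necessary at the threshold. At $\beta=3$, the weights of three sources can record the signs of order $\log(N/J)$ separate fluctuations of the target sample.

### 3.3 Related work

**Bounds based on Optimal Transport.** The closest results are (1) and its single-source predecessor in Courty et al. (2017), who ask for guarantees that account for the hypothesis class. Redko et al. (2017) and Shen et al. (2018) transport the feature marginals and also rely on Bolley et al. (2007). Lemma 1 adapts the Lipschitz comparison of Shen et al.

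For given weights, Chen and Marchand (2023) prove an in-expectation bound with remainder of order $\sqrt{v(\alpha)I}$, where $I$ is the mutual information between the learned parameters and the data. Above the threshold, (4) replaces $I$ by $O(J)$, holds with high probability, and allows learned weights. Naram et al. (2025) combine empirical partial transport with a PAC-Bayes complexity term. The multi-source method MS-WARMPOT (2026) uses a separate partial transport term for each source. These three works also learn the embedding, which we do not.

**Bounds based on discrepancies.** The multi-source bounds of Ben-David et al. (2010), Wen et al. (2020) and Pernes and Cardoso (2020) contain a VC or Rademacher term. For all Lipschitz functions on a cube of dimension $m>2$, the latter has order $N^{-1/m}$. Proposition 1 has no such term. Mansour et al. (2021) learn weights from target labels, using a cover of the simplex.

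**Origin of the tools.** The upward bias of empirical transport costs is folklore, and their dimension-free concentration appears in Weed and Bach (2019). Reducing a distance to finitely many tests goes back to Yatracos (1985), in whose setting a factor $3$ is also optimal for proper estimators (Bousquet et al., 2019). Our localization follows the usual pattern (Bartlett et al., 2005). The conditioning step in Lemma 3 is the device of Csiszár (1984) and Marton (1986).

## 4 Worst-case Examples

All problems in this section are normalized. We use the following fact. If $X$ is a centered binomial variable with variance $s^2\ge1/2$, then
$$\mathbb EX_+=\mathbb E(-X)_+\ge s/5,\qquad \mathbb P(X>s/10)\ge1/100.\tag{6}$$
Indeed, $\mathbb EX^4\le3s^4+s^2\le5s^4$, so Hölder's inequality gives $\mathbb E|X|\ge s/\sqrt5$. The second claim follows from $\mathbb EX_+\le s/10+s\,\mathbb P(X>s/10)^{1/2}$.

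**Example 1: the threshold.** Let $\mathcal G=\{0,\rho e_1,\dots,\rho e_{N'}\}\subset\mathbb R^{N'}$. Every source sits at the origin with label $\rho$. The target is uniform on the other points, with label $0$. Then $\Lambda=0$. The classifier
$$f(x)=\rho+\mathrm{dist}(x,\text{target sample})$$
pays no label cost, so it minimizes $\hat W$, with value $\beta\rho^r$. Let $N'\to\infty$, so that the sampled points have vanishing target mass.

- With the $\ell_1$ norm, $r=1$ and $\rho=1/3$, we get $\varepsilon_T(f)\to1$ and $\hat W=\beta/3$. Hence $\mathcal R_\beta\ge1-\beta/3$, and the coefficient $3kM/\beta$ is optimal.
- With the $\ell_2$ norm, $r=2$, $\beta\ge3$ and $\rho=(1+\sqrt2)/(2\beta)$, the map $f$ takes values in $[0,1]$. The gap tends to $(1+\sqrt2)\rho-\beta\rho^2=\tau$, so the constant in Theorem 2 is optimal.

The term $\phi$ in (1) does not repair the first case. It vanishes for $\beta\ge1$. For $\beta<1$, change the target label to $(1-\beta)/3$. The labelling is then $\beta$-Lipschitz and the gap tends to $2/3$.

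**Example 2: the number of sources.** Take $K=J-1$ points at mutual distance $1$. The target is uniform with label $0$. Source $1$ is uniform, source $1+i$ sits at point $i$, and all source labels equal $1$. For $a\in[0,1/2]$, set
$$f\equiv1,\qquad\alpha_1=a,\qquad\alpha_{1+i}=\hat\mu_T(i)-a\hat\mu_1(i).$$
Whenever these weights are nonnegative, $\hat W=0$ and $\varepsilon_T(f)=1$. Minimizing at each point gives $\Lambda(\alpha)=\sum_i\min\{1/K,\ a/K+\alpha_{1+i}\}$. Hence
$$\mathrm{Gap}=\sum_i\Big(\frac1K-\hat\mu_T(i)+a\Big(\hat\mu_1(i)-\frac1K\Big)\Big)_+ .\tag{7}$$
For $a=0$ the weights are always nonnegative, and (6) yields $\mathcal R_\beta(J,N)\ge\frac15\sqrt{(J-2)/N}$ for every $\beta$.

For $a>0$ and fixed $J$, they are nonnegative except with probability exponentially small in $\min(N_1,N_T)$. By Jensen's inequality and (6), the sum in (7) has mean at least $\frac a5\sqrt{(J-2)/N_1}$ when $N_1\ge J$. Letting the other sample sizes grow shows that the source part of $Jv(\alpha)$ is also needed in (4).

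**Example 3: the fast rate.** Take $J\le N$ points at mutual distance $1$, with one source at each point and all labels $0$. The target puts mass $1/N$ on each of the first $J-1$ points and the rest on the last. Let $\alpha=\hat\mu_T$, and let $f$ be the indicator of the unsampled points. Then $\hat W=\Lambda=0$, while for $N\ge2$,
$$\mathbb E\varepsilon_T(f)\ge\frac{J-1}N\Big(1-\frac1N\Big)^N\ge\frac{J-1}{4N}.$$
So no multiplicative constant removes the term $J/N_T$ from (5).

The example for $\beta=3$ is given in Section A.5.

## 5 Conclusion

We have bounded the target error of the classifier and weights that MSDA-WJDOT learns, without any dimension or capacity term. For metric costs, we determined the order of the worst-case remainder at every feature weight.

Some questions remain open. For the unsquared Euclidean cost, Theorem 1 and the $\ell_2$ version of Example 1 only place the threshold in $[1+\sqrt2,3]$. We do not know whether the logarithm in Theorem 2 or the iterated logarithm in (5) is needed. Our lower bounds concern the worst minimizer of the objective and do not rule out better guarantees for other algorithms.

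## References

- P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
- S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. Wortman Vaughan. A theory of learning from different domains. *Mach. Learn.*, 2010.
- F. Bolley, A. Guillin, C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probab. Theory Relat. Fields*, 2007.
- O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- Q. Chen, M. Marchand. Algorithm-dependent bounds for representation learning of multi-source domain adaptation. *AISTATS*, 2023.
- N. Courty, R. Flamary, A. Habrard, A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
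- Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- [MS-WARMPOT] Weighted partial optimal transport for multi-source partial domain adaptation. 2026. iclr.cc/virtual/2026/10016885.
- J. Naram, F. Hellström, Z. Wang, R. Jörnsten, G. Durisi. Theoretical performance guarantees for partial domain adaptation via partial optimal transport. *ICML*, 2025.
- D. Pernes, J. S. Cardoso. Tackling unsupervised multi-source domain adaptation with optimism and consistency. arXiv:2009.13939, 2020.
- I. Redko, A. Habrard, M. Sebban. Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*, 2017.
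- J. Shen, Y. Qu, W. Zhang, Y. Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.
- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 1996.
- R. Turrisi, R. Flamary, A. Rakotomamonjy, M. Pontil. Multi-source domain adaptation via weighted joint distributions optimal transport. *UAI*, 2022. arXiv:2006.12938.
- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- J. Wen, R. Greiner, D. Schuurmans. Domain aggregation networks for multi-source domain adaptation. *ICML*, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

# Supplementary Material

Sections A.1 to A.3 prove the upper bounds for the metric cost, Section A.4 treats the squared cost, and Section A.5 completes the lower bounds.

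## A Proofs

A class of $M$-Lipschitz maps on a separable space has a countable subclass that is sequentially dense for pointwise convergence. The risks and $\hat W$ are continuous under this convergence, so we may take $\mathcal H$ countable.

We use two inequalities for independent, not necessarily identically distributed, variables $X_i$.

**Bounded differences** (McDiarmid, 1989). Suppose changing $X_i$ changes $Z$ by at most $c_i$. Then each of $Z-\mathbb EZ$ and $\mathbb EZ-Z$ exceeds $\sqrt{u\sum_ic_i^2/2}$ with probability at most $e^{-u}$.

**Talagrand's inequality** (Talagrand, 1996, Theorem 1.4). Let $Z=\sup_\psi\sum_i\psi_i(X_i)$, over a countable family with $|\psi_i|\le b$, and let $V=\mathbb E\sup_\psi\sum_i\psi_i(X_i)^2$. No centering is required. Then
$$\mathbb P(|Z-\mathbb EZ|\ge x)\le C\exp\Big(-\frac x{Cb}\log\Big(1+\frac{xb}V\Big)\Big).$$
For $u\ge1$, the deviation is thus at most $C(\sqrt{Vu}+bu)$ with probability at least $1-e^{-u}$. On that event, for a universal $C_1\ge1$ and every $\kappa\in(0,1]$,
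$$|Z-\mathbb EZ|\le\kappa V/b+C_1bu/\kappa.\tag{8}$$

### A.1 Proof of Lemma 1

Let $\pi$ be an optimal plan, coupling source points $(z,y)$ with target points $x$, and let $\rho=\int d(z,x)\,d\pi$. Lipschitzness gives
$$\hat\varepsilon_\alpha(f)\le\int L(y,f(x))\,d\pi+kM\rho .$$
Every function $L(f',h)$ with $f',h\in\mathcal H$ is $2kM$-Lipschitz, so $\widehat{\mathrm{disc}}(\alpha)\le2kM\rho$. Add $c$ times this inequality to the previous one. ∎

### A.2 Proof of Proposition 1

We first show that finitely many weight vectors suffice, and that their number does not depend on the sample sizes. A function is *sublinear* if it is convex and positively homogeneous.

**Lemma 2.** *Let $\bar Z$ be a seminorm and $R$ a norm on $\mathbb R^J$, and let $0<\kappa\le1/2$. There is a set $\mathcal N$ of at most $(6/\kappa)^J$ nonzero vectors with the following property. Suppose a seminorm $Z$ on $\mathbb R^J$ and a sublinear function $\Psi$ on $\mathbb R_+^J$ satisfy*
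$$|Z-\bar Z|\le R\ \text{ on }\mathcal N,\qquad\Psi\le\bar Z+R\ \text{ on }\mathcal N\cap\mathbb R^J_+ .\tag{9}$$
*Then $\max\{\Psi,\bar Z\}\le Z+5\kappa\bar Z+5R$ on all of $\mathbb R_+^J$.*

*Proof.* Use the norm $\|\cdot\|=\bar Z+R$. Let $\mathcal N_0$ be a $\kappa$-net of its unit sphere. For each nonempty $I\subseteq\{1,\dots,J\}$, let $\mathcal N_I$ be a $\kappa$-net of the nonnegative unit vectors supported in $I$. By the volume bound, each net can be chosen inside the set it covers, with at most $(3/\kappa)^J$ points. Let $\mathcal N$ be the union of these $2^J$ nets.

*Lower bound on $Z$.* By (9), $Z\le1$ on $\mathcal N_0$. The maximum $m$ of $Z$ on the sphere therefore satisfies $m\le1+\kappa m$, so $m\le2$. For a unit vector $\alpha$ and a point $\alpha'\in\mathcal N_0$ within distance $\kappa$,
$$Z(\alpha)\ge\bar Z(\alpha')-R(\alpha')-2\kappa\ge\bar Z(\alpha)-R(\alpha)-3\kappa .$$
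Hence $\bar Z\le Z+R+3\kappa\|\cdot\|$.

*Upper bound on $\Psi$.* Let $Q=\{\alpha\ge0:\|\alpha\|\le1\}$, and let $P$ be the convex hull of $0$ and the sets $\mathcal N_I$. We claim that $(1-\kappa)Q\subseteq P$. By separation, it suffices to show $\max_P\theta\ge(1-\kappa)\max_Q\theta$ for each linear form $\theta$ with $\max_Q\theta>0$.

Let $\alpha^*$ maximize $\theta$ on $Q$. It has norm one; let $I$ be its support. If $x$ is supported in $I$ and $\|x\|\le1$, then $(1-s)\alpha^*+sx\in Q$ for small $s>0$, whatever the signs of $x$. Therefore $\theta(x)\le\theta(\alpha^*)$. Choose $\alpha'\in\mathcal N_I$ within distance $\kappa$ of $\alpha^*$, and take $x=(\alpha^*-\alpha')/\kappa$. This gives $\theta(\alpha')\ge(1-\kappa)\theta(\alpha^*)$ and proves the claim.

By (9) and convexity, $\Psi\le1$ on $P$. Hence $\Psi\le(1+2\kappa)\|\cdot\|$ on $\mathbb R^J_+$. Combining the two bounds,
$$\max\{\Psi,\bar Z\}\le\bar Z+R+2\kappa\|\cdot\|\le Z+2R+5\kappa\|\cdot\|\le Z+5\kappa\bar Z+5R.\qquad∎$$

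**Common setup.** Extend $v$ and $w$ to $\mathbb R^J$ by
$$v(\alpha)=\frac{|\alpha|_1^2}{N_T}+\sum_j\frac{\alpha_j^2}{N_j},\qquad w(\alpha)=\frac{|\alpha|_1}{N_T}+\max_j\frac{|\alpha_j|}{N_j}.$$
Both $\sqrt v$ and $w$ are norms.

Fix a deterministic nonempty class $\mathcal K\subseteq\mathcal H$, and let $g$ range over $\{L(f,h):f,h\in\mathcal K\}$. Define the seminorms
$$Z(\alpha)=\sup_g\Big|\sum_j\alpha_j(\hat\mu_j-\hat\mu_T)g\Big|,\qquad Y(\alpha)=\sup_g\Big|\sum_j\alpha_j(\hat\mu_j-\mu_T)g\Big|,\qquad\bar Z=\mathbb EZ.$$
Jensen's inequality in the target sample gives $\mathbb EY\le\bar Z$. On $\mathbb R_+^J$, define
$$G(\alpha)=\sup_{f\in\mathcal K}\sum_j\alpha_j\big(\varepsilon_T(f)-\hat\varepsilon_j(f)\big),\qquad\Lambda_{\mathcal K}(\alpha)=\inf_{h\in\mathcal K}\sum_j\alpha_j\big(\varepsilon_T(h)+\varepsilon_j(h)\big).$$
Both $G$ and $-\Lambda_{\mathcal K}$ are sublinear.

For $g=L(f,h)$, the triangle inequality gives $\varepsilon_T(f)\le\varepsilon_T(h)+\mu_Tg$ and $\hat\mu_jg\le\hat\varepsilon_j(f)+\hat\varepsilon_j(h)$. Consequently, for all $\alpha\ge0$ and $h\in\mathcal K$,
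$$G(\alpha)\le|\alpha|_1\varepsilon_T(h)+\hat\varepsilon_\alpha(h)+Y(\alpha).\tag{10}$$

**Proof of (2).** Take
$$\mathcal K=\mathcal H,\qquad\Psi=G-\Lambda_{\mathcal H},\qquad\kappa=\gamma/10,\qquad u=J\log(6/\kappa)+\log(4/\eta),\qquad R=2B\sqrt{uv}.$$
The set $\mathcal N$ of Lemma 2 depends only on $\bar Z$, $R$ and $\kappa$, so it is deterministic.

Fix $\alpha\in\mathcal N$. If $\alpha\ge0$, also fix a deterministic $h$ within $R(\alpha)/4$ of the infimum defining $\Lambda_{\mathcal H}(\alpha)$. By bounded differences, outside an event of probability $4e^{-u}$, the quantity $|Z(\alpha)-\bar Z(\alpha)|$ is at most $B\sqrt{uv(\alpha)/2}$, and for $\alpha\ge0$ so are $Y(\alpha)-\bar Z(\alpha)$ and $\hat\varepsilon_\alpha(h)-\varepsilon_\alpha(h)$. By (10) and a union bound, (9) holds with probability at least $1-\eta$.

Lemma 2 first gives $\bar Z\le2Z+10R$, and then $\Psi\le(1+\gamma)Z+10R$. On $\Delta^J$ this is (2).

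**Proof of (3).** Set $\kappa=t/500$.

*Step 1: one risk level.* Fix $a>0$ and $u\ge1$, and suppose $\mathcal K=\{f\in\mathcal H:\varepsilon_T(f)\le a\}$ is nonempty. Then $\mu_Tg\le2a$ for all $g$. Define
$$S(\alpha)=\mathbb E\sup_g\sum_j|\alpha_j|(\hat\mu_j+\hat\mu_T)g,\qquad R=\kappa S+3C_1Buw/\kappa,\qquad\Psi=G-(1+\kappa)\Lambda_{\mathcal K}.$$
Here $S$ is a seminorm and $R$ is a norm.

Fix $\alpha\ne0$ and apply (8) with $b=Bw(\alpha)$ to three quantities, the last two only when $\alpha\ge0$.

- For $Z(\alpha)$ we have $V\le bS(\alpha)$.
- For $Y(\alpha)$ the summands are $\pm(\alpha_j/N_j)(g(x)-\mu_Tg)$. Jensen's inequality again gives $V\le bS(\alpha)$.
- For $\hat\varepsilon_\alpha(h)$, with $h$ fixed within $b/2$ of the infimum defining $\Lambda_{\mathcal K}(\alpha)$, we have $V\le b\,\varepsilon_\alpha(h)$.

By (10) and a union bound, (9) holds outside an event of probability $3(6/\kappa)^Je^{-u}$.

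Now let $\alpha\in\Delta^J$. For every $g$,
$$\hat\mu_Tg\le2a+Z(\alpha)+Y(\alpha),\qquad\sum_j\alpha_j\hat\mu_jg\le\hat\mu_Tg+Z(\alpha).$$
Hence $S\le5\bar Z+4a$ on $\Delta^J$. It follows that $R\le5\kappa\bar Z+r$, where $r=4\kappa a+3C_1Buw/\kappa$.

Lemma 2 gives $\max\{\Psi,\bar Z\}\le Z+30\kappa\bar Z+5r$. As $30\kappa\le1/2$, we obtain $\bar Z\le2Z+10r$ and $\Psi\le(1+60\kappa)Z+10r$. Since $Z\le\widehat{\mathrm{disc}}$, for all $f\in\mathcal K$ and $\alpha\in\Delta^J$,
$$\varepsilon_T(f)\le(1+60\kappa)\big(\hat\varepsilon_\alpha(f)+\widehat{\mathrm{disc}}(\alpha)+\Lambda_{\mathcal K}(\alpha)\big)+40\kappa a+30C_1Buw(\alpha)/\kappa.\tag{11}$$

*Step 2: all levels.* For $\ell=0,1,\dots$, apply (11) with
$$a_\ell=\frac{2^\ell C_1B}{\kappa^2N_T},\qquad u_\ell=J\log\frac6\kappa+\log\frac6\eta+2\log(1+\ell),$$
omitting empty classes. The failure probabilities sum to at most $\eta$.

Take any $(\alpha,f)$. We may assume $\varepsilon_T(f)>\Lambda(\alpha)$, since otherwise (3) is trivial. Let $\ell$ be the first index with $a_\ell\ge\varepsilon_T(f)$, so that $a_\ell\le a_0+2\varepsilon_T(f)$. Near-minimizers in $\Lambda(\alpha)$ have target risk below $a_\ell$. Hence $\Lambda_{\mathcal K}(\alpha)=\Lambda(\alpha)$ at this level.

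Put $x=N_Tw(\alpha)\ge1$. Then
$$\log(1+\ell)\le\log(1+\log_2x)+\log\big(1+(\ell-\log_2x)_+\big)\le1+\log\log(ex)+2^\ell/x.$$
The last two terms of (11) are therefore at most
$$100\kappa a_\ell+CB\big(u_0+\log\log(ex)\big)w(\alpha)/\kappa .$$
Moreover, $100\kappa a_\ell\le200\kappa\,\varepsilon_T(f)+CBw(\alpha)/\kappa$. Move the term in $\varepsilon_T(f)$ to the left and use $(1+60\kappa)/(1-200\kappa)\le1+t$. This proves (3). ∎

### A.3 Proof of Theorem 1

Inequality (5) follows from (3) and Lemma 1 with $c=1$.

For (4), apply (2) with $\gamma/2$ in place of $\gamma$. If $\gamma\le\beta/(kM)-3$, use Lemma 1 with $c=1+\gamma/2$. Otherwise $\gamma\le\sqrt{J/N_T}$. In that case use $c=1$, and absorb the leftover term $(\gamma/2)\widehat{\mathrm{disc}}(\alpha)\le B\sqrt{Jv(\alpha)}$ into the remainder. ∎

### A.4 Proof of Theorem 2

Write $N=N_T$, and let $X=(X_1,\dots,X_N)$ be the target sample. The next lemma compares two independent transport plans that start from the same source measure.

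**Lemma 3.** *Fix $h\in\mathcal H$, $s\in(0,1]$, $u>0$ and a finitely supported measure $\sum_lq_l\delta_{(z_l,y_l)}$ of mass $m\le1$. Let $\Gamma$ be the set of nonnegative matrices with row sums $q_l$ and $N$ columns, each of sum at most $1/N$. Put*
$$c(\pi,f)=\sum_{l,i}\pi_{li}D_2\big(z_l,y_l;X_i,f(X_i)\big),\qquad b=\sum_lq_lL(y_l,h(z_l))+\tau+B(1-m).$$
*With probability at least $1-e^{-u}$, for all $f\in\mathcal H$ and $\pi\in\Gamma$,*
$$\mu_TL(f,h)\le(1+s)\big(c(\pi,f)+b\big)+\frac{2Bu}{sN}.$$

*Proof.* The case $m=0$ is trivial. Suppose the failure event has probability greater than $e^{-u}$. Let $Q$ be the law of $X$ conditioned on that event, and let $\bar\mu=\mathbb E_Q\hat\mu_T$.

For every measurable $g:\mathcal G\to[0,B]$, Jensen's inequality and independence give
$$e^{-sN\bar\mu g/B}\le\mathbb E_Qe^{-sN\hat\mu_Tg/B}\le e^u\big(\mu_Te^{-sg/B}\big)^N\le\exp\big(u-N(1-e^{-s})\mu_Tg/B\big).$$
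Since $1-e^{-s}\ge s/(1+s)$, every such $g$ satisfies the deterministic inequality
$$\mu_Tg\le(1+s)\bar\mu g+\frac{2Bu}{sN}.$$

On the failure event, select a violating pair $(f,\pi)$ measurably. This is possible because $\mathcal H$ is countable and a strict violation persists on a countable dense subset of $\Gamma$. The last display then gives
$$\bar\mu L(f,h)>c(\pi,f)+b\qquad Q\text{-almost surely}.\tag{12}$$
In particular $c(\pi,f)\le B$.

Draw independent copies $(X,f,\pi)$ and $(X',f',\pi')$ under $Q$. Independently, draw an index $l$ with probability $q_l/m$. Given these, draw $i$ and $i'$ independently, with probabilities $\pi_{li}/q_l$ and $\pi'_{li'}/q_l$. Set $\xi=X_i$ and $\xi'=X'_{i'}$.

Conditionally on $l$ alone, $\xi$ and $\xi'$ are i.i.d. With $\sigma^2=\mathbb E\|\xi-z_l\|^2<\infty$, we get
$$\mathbb E\|\xi-\xi'\|^2=2\sigma^2-2\,\mathbb E\big\|\mathbb E[\xi-z_l\mid l]\big\|^2\le2\sigma^2 .$$
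Lipschitzness and the triangle inequality give
$$L(f(\xi'),h(\xi'))\le kM\|\xi'-\xi\|+kM\|\xi'-z_l\|+L(f(\xi),y_l)+L(y_l,h(z_l)).$$
The first two terms have total mean at most $(1+\sqrt2)kM\sigma\le\beta\sigma^2+\tau$. Thus
$$m\,\mathbb EL(f(\xi'),h(\xi'))\le\mathbb E_Qc(\pi,f)+b-B(1-m).$$

Finally, $\xi'$ is independent of $f$. By the column constraints, $\bar\mu-m\,\mathrm{Law}(\xi')$ is a nonnegative measure of mass $1-m$. Hence $\mathbb E_Q\,\bar\mu L(f,h)\le\mathbb E_Qc(\pi,f)+b$, which contradicts (12). ∎

We now prove the theorem, with $u$ as in its statement. Let $\mathcal A$ be the set of $a\in\mathbb R_+^J$ whose entries are multiples of $1/N$ and sum to at most $1$. It has $\binom{N+J}J\le(e+eN/J)^J$ elements. For each $a\in\mathcal A$, fix $h_a$ minimizing $\varepsilon_T+\varepsilon_a$ to within $B/N$.

Conditionally on the source samples, apply Lemma 3 to $h_a$ and the measure $\sum_ja_j\hat p_{S,j}$. With probability at least $1-\eta/2$, its conclusion holds for all $a\in\mathcal A$.

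Given $(\alpha,f)$, round $\alpha$ down to $a\in\mathcal A$, which loses mass at most $J/N$. In an optimal plan for $\hat W(\alpha,f)$, multiply the rows of source $j$ by $a_j/\alpha_j$, with $0/0=0$. The result lies in $\Gamma$ and costs at most $\hat W(\alpha,f)$. Therefore
$$\varepsilon_T(f)\le\varepsilon_T(h_a)+(1+s)\Big(\hat W(\alpha,f)+\hat\varepsilon_a(h_a)+\tau+\frac{BJ}N\Big)+\frac{2Bu}{sN}.\tag{13}$$
Because $a\le\alpha$, we have $\varepsilon_T(h_a)+\varepsilon_a(h_a)\le\Lambda(\alpha)+B/N$, $v(a)\le v(\alpha)$ and $w(a)\le w(\alpha)$. Also $J\le u$.

*First bound.* Take $s=\sqrt{u/N}$. The bound is trivial unless $s\le1$ and $U\le B$. With probability at least $1-\eta/2$, bounded differences give $\hat\varepsilon_a(h_a)\le\varepsilon_a(h_a)+B\sqrt{uv(a)/2}$ for all $a$. Substitute this in (13).

*Second bound.* Take $s=t/3$. With probability at least $1-\eta/2$, inequality (8) gives $\hat\varepsilon_a(h_a)\le(1+s)\varepsilon_a(h_a)+C_1Buw(a)/s$ for all $a$. Substitute this in (13) and use $(1+s)^2\le1+t$. ∎

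### A.5 Proof of Theorem 3

The gap never exceeds $1$. For $\beta\ge3$, the upper bounds follow by integrating the tail in (4), since $v(\alpha)\le2/N$. Examples 1 and 2 give the lower bounds for $\beta\ne3$.

Let $\beta=3$, $m=\lfloor(J-1)/3\rfloor$ and $n=N/m\asymp N/J$. Example 2 covers bounded $n$, so we may assume that $n$ exceeds a large universal constant. Set
$$K=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\qquad P=2^K,\qquad p=\frac1{2mK},\qquad q=\frac1{4mP^2},\qquad\sigma=\sqrt{\frac{p(1-p)}N}.$$
Then $\frac1{2m\sqrt{Kn}}\le\sigma\le\frac1{m\sqrt{Kn}}$ and $q/P^2\ge n^{-2/5}/(4m)$. For large $n$ it follows that
$$2K^2\sigma\le q/P^2,\qquad q\le p,\qquad Np(1-p)\ge1/2.\tag{14}$$
Assign to the subsets $A\subseteq\{1,\dots,K\}$ points $x_A\in[0,1]$ at mutual distance at least $1/P$.

**The target.** Each block $b=1,\dots,m$ contains

- a group $E_{b,i}$ of mass $p$ for each $i\le K$;
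- a group $F_{b,A}$ of mass $q+\sigma$ for each subset $A$.

These masses sum to less than $1$, and one more group carries the rest. Each group consists of $N'$ equally likely points. All target labels are $0$.

**The sources.** Source points, called *hubs*, have label $3/5$. Each hub is joined by edges of length $1/5$ to all points of certain groups, and $d$ is the shortest-path metric. The table gives the edges, together with a measure $\nu_{b,x}$ for each block $b$ and each $x\in[0,1]$. The hub $o$ is shared by all blocks.

| Hub | Adjacent groups | Mass under $\nu_{b,x}$ |
|---|---|---|
| $a_{b,i}$ | $E_{b,i}$ | $p-K\sigma$ |
| $c_{b,A}$ | $F_{b,A}$ | $q\,(1-(x-x_A)^2)$ |
| $s_{b,A}$ | $F_{b,A}$, and $E_{b,i}$ for $i\in A$ | $\lvert A\rvert(K+\frac1{10})\sigma$ |
| $o$ | all groups | the rest, up to total mass $1/m$ |

By (14), each $s_{b,A}$ has mass at most $q/P^2$. We use the identity
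$$(x-x_A)^2=(1-x)^2\,x_A^2+2x(1-x)\,\big(-x_A(1-x_A)\big)+x^2\,(1-x_A)^2 .$$
In the table, replace $(x-x_A)^2$ in turn by $x_A^2$, by $-x_A(1-x_A)$ and by $(1-x_A)^2$. Each replacement gives a nonnegative measure of mass $1/m$, because the mass outside $o$ is at most $Kp+\frac94Pq\le1/m$.

Multiply these measures by $m$ to obtain the three sources of block $b$. Mixing them with weights $\frac1m\big((1-x)^2,\,2x(1-x),\,x^2\big)$ gives $\nu_{b,x}$. The remaining $J-3m\ge1$ sources sit at $o$.

**The weights.** Call block $b$ *good* if $\hat\mu_T(E_{b,i})>p-K\sigma$ for all $i$ and $\hat\mu_T(F_{b,A})>q$ for all $A$. By Chebyshev's inequality,
$$\mathbb P(b\text{ is not good})\le\frac1K+\frac{2Pq}{N\sigma^2}\le\frac1K+\frac{2K}P.\tag{15}$$
Let $A_b=\{i:\hat\mu_T(E_{b,i})>p+\sigma/10\}$. Choose $\alpha$ so that each good block contributes $\nu_{b,x_{A_b}}$ to the mixture, and put the remaining weight on a source at $o$. Let $\nu$ be the feature marginal of $p_S^\alpha$.

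**A minimizer of the objective.** In each good block, route the mass as follows.

- Send $a_{b,i}$ to $E_{b,i}$, and $c_{b,A}$ to $F_{b,A}$.
- For $A\ne A_b$, send $s_{b,A}$ to $F_{b,A}$.
- Split $s_{b,A_b}$ equally among the groups $E_{b,i}$ with $i\in A_b$.

By the separation of the points $x_A$, each $F_{b,A}$ receives at most $q$. The group $E_{b,i}$ receives $p+\sigma/10$ if $i\in A_b$, and $p-K\sigma$ otherwise. All these loads are strictly below the empirical target masses.

Those masses are multiples of $1/N$, so the slack has a deterministic positive lower bound. As $\min_jN_j\to\infty$, the law of large numbers shows that the same routing is feasible for $\hat p_S^\alpha$ with probability tending to one. Fill the remaining target mass from $o$. This gives a coupling supported on edges.

Let $f$ equal $3/5$ on sampled target points, $4/5$ on hubs, and $1$ on the other target points. It changes by $1/5$ along each edge, so it is $1$-Lipschitz. The coupling pays no label cost, hence $\hat W(\alpha,f)=3/5$. This is the global minimum, since all mass must travel at least $1/5$. Moreover, $\varepsilon_T(f)\ge1-N/N'$.

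**The joint error.** Let $\mathcal S$ consist of the hubs $s_{b,A_b}$, $c_{b,A_b}$ and $a_{b,i}$ for $i\in A_b$, over all good blocks $b$. Let $\partial\mathcal S$ be the set of their neighbours. From the table,
$$\zeta:=\nu(\mathcal S)-\mu_T(\partial\mathcal S)=\sigma\sum_{b\text{ good}}\Big(\frac{|A_b|}{10}-1\Big).$$
Let $h$ equal $3/5$ on $\mathcal S$, $2/5$ on $\partial\mathcal S$, $1/5$ on the other hubs, and $0$ on the other target points. It too changes by $1/5$ along each edge. Therefore
$$\Lambda(\alpha)\le\tfrac25\big(1-\nu(\mathcal S)\big)+\tfrac25\mu_T(\partial\mathcal S)=\tfrac25(1-\zeta),$$
and so $\mathrm{Gap}(\alpha,f)\ge\frac25\zeta-N/N'$.

By (6), $\mathbb E|A_b|\ge K/100$. Together with (15), for large $n$,
$$\mathbb E\zeta\ge m\sigma\Big(\frac K{1000}-\frac K{10}\Big(\frac1K+\frac{2K}P\Big)-1\Big)\ge\frac{mK\sigma}{2000}.$$
Letting $N'$ and the source sample sizes tend to infinity, we conclude that
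$$\mathcal R_3(J,N)\ge10^{-4}\sqrt{K/n}\asymp\sqrt{J\log(eN/J)/N}.\qquad∎$$
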